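\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{When frozen angles predict voltage collapse in quadratic droop networks: the role of cycles and angle limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lossy network of quadratic droop controllers is a Lotka-Volterra system whose interaction matrix depends on the voltage angles. We treat the angles as inputs and keep gains and references constant. We ask whether a time-varying angle signal can drive a voltage to zero when every constant angle profile has a positive equilibrium. For unrestricted angles, we prove that this is impossible for all parameter values if and only if the graph has no cycle of length four or more. On such graphs, one convex program per bus decides whether the voltages stay away from zero. When the relative angles are bounded by $\beta$, it is impossible on all trees if and only if $\beta\ge\pi/2$. Finally, we construct meshed networks with small angle limits in which all constant-angle equilibria are arbitrarily close to nominal, while a periodic signal collapses a voltage.
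\end{abstract}

\section{Introduction}
Voltage security of a power network is usually assessed by computing equilibria over a range of operating conditions. In operation these conditions move, and it is not evident that the assessment remains valid. This issue can be posed precisely for the quadratic droop controller of \cite{SDB}. Jafarian, Sandberg and Johansson \cite{JSJ} showed that a lossy network of such controllers is a Lotka-Volterra system. Regarding the angles as arbitrary signals, they deduced uniform ultimate boundedness from the stability of the homogeneous part of each \emph{frozen} system, in which the angles are held constant. They also gave an angle condition for cooperativity, and suggested studying voltage drop as competition between species.

This paper asks whether freezing the angles also works for \emph{lower} bounds. If no constant angle profile collapses a voltage, can a moving one do so? We call positivity of all frozen equilibria the \emph{frozen test}. The test is \emph{exact} on a graph if, for all parameter values, it guarantees a positive ultimate lower bound on the voltages under all admissible angle signals.

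\medskip\noindent{\bf Main contributions:}
Gains and references are constant throughout, and the angles are exogenous. First, for unrestricted angles we show that the frozen test is exact if and only if the graph has no cycle of length at least four (Propositions \ref{p:short} and \ref{p:long}). In that case it is equivalent to one convex condition per bus. Second, when all relative angles are limited to $[-\beta,\beta]$, the test is exact on every tree if $\beta\ge\pi/2$, and it fails on a path of five buses for every $\beta<\pi/2$ (Proposition \ref{p:tree}). Third, we examine safety margins for networks with a common nominal voltage (Proposition \ref{p:margin}). For $\beta\ge\pi/2$, frozen voltages above $2/3$ of nominal exclude collapse on any graph. No margin works for all $\beta$: frozen voltages may be arbitrarily close to nominal in a network that collapses.

The analyses in \cite{SDB,DM} concern the stability of equilibria, and the cooperativity condition of \cite{JSJ} is only sufficient for excluding collapse. In ecology, Bena\"im and Lobry \cite{BL} showed that switching between two environments favorable to a species can eliminate it. Malrieu and Phu \cite{MP} obtained extinction from two environments that each support coexistence. These are two-species competition models, whereas here a continuum of environments passes the test and all of them share a diagonal Lyapunov matrix. Patel and Schreiber \cite{PS} give general permanence criteria in terms of boundary trajectories. They reduce these to algebraic conditions when only growth rates fluctuate, and note that the reduction fails for fluctuating interactions. We obtain a necessary and sufficient finite-dimensional criterion for a class of the latter kind, of arbitrary dimension.

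Our approach is to show that time averages of the dynamics satisfy a semidefinite relaxation of the power flow equations. The static rounding step that follows is adapted from optimal power flow, where it is known for trees \cite{ZT,LTZ} and for networks whose cycles are triangles \cite{MSL}. The contribution here is the dynamical statements and their converses.

Section \ref{s:pre} formulates the problem, and Section \ref{s:avg} develops the averaging tools. Sections \ref{s:free} and \ref{s:bdd} treat unrestricted and bounded angles, respectively. Section \ref{s:con} discusses the scope of the results.

\medskip\noindent{\bf Notation}\\
The imaginary unit is $\imath$, a bar denotes complex conjugation, and $E^H$ is the conjugate transpose of $E$. We write $W\succeq0$ if $W$ is Hermitian positive semidefinite. Vector inequalities are componentwise, $\one$ is the vector of ones, and $\E$ denotes expectation. The graph $\G$ with node $i$ deleted is $\G-i$.

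\section{Preliminaries and problem formulation}\label{s:pre}
\subsection{Preliminaries}
Let $\G$ be a finite, simple, connected graph. A \emph{network} on $\G$ assigns to each bus a time constant $\tau_i>0$, a gain $k_i>0$ and a reference $V_i^*>0$. It assigns to each line a number $y_{ij}=y_{ji}=B_{ij}+\imath G_{ij}$, where $G_{ij}\ge0$ is the conductance and $B_{ij}>0$ is the modulus of the susceptance. We set $y_{ij}=0$ if there is no line, and omit shunts. Put
\[
b_i=k_iV_i^*,\qquad a_i=k_i+\sum_jB_{ij},\qquad
\psi_{ij}(x)=B_{ij}\cos x+G_{ij}\sin x=\re(\bar y_{ij}e^{\imath x}).
\]
The model of \cite{JSJ} is
\begin{equation}\label{e:sys}
\tau_i\dot V_i=V_i\,r_i(V,\theta),\qquad
r_i(V,\theta)=b_i-a_iV_i+\sum_j\psi_{ij}(\theta_i-\theta_j)V_j .
\end{equation}
Write $r=b+\Psi(\theta)V$ and $\underline k=\min_ik_i$. As observed in \cite{JSJ}, the conductances cancel in the quadratic form of $\Psi$:
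\begin{equation}\label{e:neg}
x^T\Psi(\theta)x=-\sum_ik_ix_i^2-\sum_{\{i,j\}}B_{ij}\,|x_ie^{\imath\theta_i}-x_je^{\imath\theta_j}|^2\le-\underline k\|x\|^2 .
\end{equation}
Positive solutions stay positive and satisfy $\frac{d}{dt}\tau^TV\le b^TV-\underline k\|V\|^2$. Hence, for $R$ large and independent of the angle signal, they enter the simplex $\{V\ge0:\tau^TV\le R\}$ and remain there.

The \emph{frozen equilibrium} is $V^e(\theta)=-\Psi(\theta)^{-1}b$. If it is positive, it attracts every positive solution for that constant $\theta$. This follows from \eqref{e:neg} and the classical Lyapunov function $\sum_i\tau_i(V_i-V^e_i\log V_i)$ \cite{Goh}.

\begin{lemma}\label{l:frozen}
If $V_i=0$, $r_i(V,\theta)\le0$, and $r_j(V,\theta)=0$ for all $j\ne i$, then $V_i^e(\theta)\le0$.
\end{lemma}
\begin{proof}
For $x=V-V^e$ we have $x^T\Psi x=x^Tr(V,\theta)=-V_i^e\,r_i(V,\theta)$. If $V_i^e>0$, then $x\neq0$ and this contradicts \eqref{e:neg}.
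\end{proof}

\subsection{Problem formulation}
For $\beta\in(0,\infty]$, let $\Theta_\beta$ be the convex set of real vectors $\theta$ with $|\theta_i-\theta_j|\le\beta$ on every line. Modulo $2\pi$ this set is compact. An \emph{admissible signal} is a measurable map $\theta:[0,\infty)\to\Theta_\beta$.

\begin{definition}
A network is \emph{statically secure} if $V^e(\theta)>0$ for all $\theta\in\Theta_\beta$. It is \emph{dynamically secure} if there is $\delta>0$ such that $\liminf_{t\to\infty}V_i(t)\ge\delta$ for every bus, every admissible signal and every $V(0)>0$. The frozen test is \emph{exact} for $(\G,\beta)$ if every statically secure network on $\G$ is dynamically secure.
\end{definition}

In ecological terms, dynamic security is permanence, uniformly over the signals. Our aim is to find out when the frozen test is exact.

\section{Time averages of the voltage dynamics}\label{s:avg}
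This section gives one tool for proving dynamic security and one for disproving it.

\subsection{Averages as a relaxed power flow}
We begin with a version of the occupation measure argument of permanence theory; see, e.g., \cite{Sch}.

\begin{lemma}\label{l:measure}
If a network is not dynamically secure, then there are a bus $i$ and a random pair $(V,\theta)$, with $V\ge0$ bounded and $\theta\in\Theta_\beta$ modulo $2\pi$, such that
\[
V_i=0\ \text{almost surely},\qquad \E[r_i]\le0,\qquad \E[V_jr_j]=0\quad\text{for all }j .
\]
\end{lemma}
\begin{proof}
There is a bus $i$ such that, for every integer $N\ge1$, some positive solution has $\liminf V_i<e^{-2N}$. After discarding a transient, these solutions lie in the absorbing simplex, where $|r_i|\le C$.

If eventually $V_i\le e^{-N}$, choose an interval $[s,s+T]$ on which this holds, with $T\ge N$ so large that $\log(V_i(s+T)/V_i(s))\le T/N$. Otherwise, choose an interval on which $V_i\le e^{-N}$ and $V_i$ passes from $e^{-N}$ to $e^{-2N}$. Its length is at least $\tau_iN/C$.

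In both cases the mean of $r_i=\tau_i\frac{d}{dt}\log V_i$ over the interval is at most $\tau_i/N$, and the mean of $V_jr_j=\tau_j\dot V_j$ is $O(1/N)$. A weak limit point of the distributions of $(V(t),\theta(t))$, with $t$ uniform on these intervals, has the stated properties.
\end{proof}

Fix a bus $i$ and let $E_j=V_je^{\imath\theta_j}$. For each component $C$ of $\G-i$, put $I_C=\sum_{j\in C}y_{ij}E_j$. When $V_i=0$,
\begin{equation}\label{e:ri}
r_i=b_i+\sum_C\re(e^{\imath\theta_i}\bar I_C).
\end{equation}
For $W\succeq0$ indexed by the buses other than $i$, define the concave functions
\begin{align*}
h_j(W)&=b_j\sqrt{W_{jj}}-a_jW_{jj}+\sum_{l\neq i}\re(\bar y_{jl}W_{jl}),\qquad j\ne i,\\
J_i(W)&=\sum_C\Big(\sum_{j,l\in C}y_{ij}\bar y_{il}W_{jl}\Big)^{1/2}.
\end{align*}
If $V_i=0$, then $h_j(EE^H)=V_jr_j$ and $J_i(EE^H)=\sum_C|I_C|$. Consider the convex program
\begin{equation}\label{e:mu}
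\mu_i=\max\{J_i(W):W\in\mathcal F_i\},\qquad
\mathcal F_i=\{W\succeq0:\ h_j(W)\ge0\ \text{for all }j\ne i\}.
\end{equation}
The set $\mathcal F_i$ contains $0$. It is compact because $2\re W_{jl}\le W_{jj}+W_{ll}$ gives $\sum_jh_j(W)\le\sum_j(b_j\sqrt{W_{jj}}-k_jW_{jj})$.

\begin{proposition}\label{p:general}
For any $\G$ and $\beta$, if $b_i>\mu_i$ for all $i$, then the network is dynamically secure. Moreover, dynamic security implies static security.
\end{proposition}
\begin{proof}
If dynamic security fails, take the pair of Lemma \ref{l:measure} and let $W=\E[EE^H]$. Since $\E V_j\le\sqrt{W_{jj}}$, we have $h_j(W)\ge\E[V_jr_j]=0$. By \eqref{e:ri} and the Cauchy-Schwarz inequality, $b_i\le\sum_C\E|I_C|\le J_i(W)\le\mu_i$.

For the second claim, let $\theta$ be constant. Since each $\log V_j$ is bounded, the time average of $b+\Psi(\theta)V$ tends to zero. Thus the time average of $V$ tends to $V^e(\theta)$, which is therefore positive.
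\end{proof}

\subsection{Collapse by periodic signals}
Our counterexamples are easiest to describe in limits where some couplings act in one direction only. A \emph{limit model} on $\G$ is a family $(r_i)$ obtained from a sequence of networks on $\G$ by multiplying each $r_i$ by a positive factor and passing to the limit in its coefficients. We call it statically secure if its matrix $\Psi(\theta)$ is invertible and $V^e(\theta)>0$ on $\Theta_\beta$.

\begin{definition}\label{d:cert}
A \emph{collapse certificate} consists of a bus $o$, a set $F\not\ni o$ of fast buses, and two profiles $\theta^\pm\in\Theta_\beta$, with the following properties.
\begin{enumerate}
\item With $\rho^\pm=r(\hat V^\pm,\theta^\pm)$, the square linear system
\[
\hat V_o^\pm=0;\qquad \rho_j^\pm=0\ \ (j\in F);\qquad
\hat V_j^+=\hat V_j^-,\ \ \rho_j^++\rho_j^-=0\ \ (j\notin F\cup\{o\})
\]
has a unique solution $\hat V^\pm$. It satisfies $\hat V_j^\pm>0$ for $j\ne o$, and $\rho_o^++\rho_o^-<0$.
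\item If $F\ne\emptyset$, there is a \emph{trapping box} $\prod_j[\ell_j,L_j]$, with $\ell_o=0$ and $\ell_j>0$ otherwise. That is, for all $\theta\in\Theta_\beta$, we have $r_j<0$ on each face $V_j=L_j$, and $r_j>0$ on each face $V_j=\ell_j$ with $j\ne o$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{l:switch}
Suppose that a statically secure limit model has a collapse certificate. Then every network far enough along the approximating sequence is statically secure and has a collapse certificate. For suitable time constants, a smooth periodic admissible signal drives its voltage $V_o$ to zero exponentially. This holds for every $V(0)>0$ if $F=\emptyset$, and for every $V(0)>0$ in the trapping box otherwise.
\end{lemma}
\begin{proof}
The hypotheses are unaffected by positive row factors. They consist of invertibility conditions and strict inequalities on compact sets, so they pass to the approximating networks. Also, $V^e$ converges uniformly and $\hat V^\pm$ converges. Fix one such network.

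Let $\tau_j=\varepsilon$ on $F$ and $\tau_j=1/\varepsilon$ elsewhere. Take a smooth admissible signal of period $2$ that equals $\theta^+$ on $[0,1-\varepsilon]$ and $\theta^-$ on $[1,2-\varepsilon]$. Eventually the solution lies in a compact set independent of $\varepsilon$. This set is the box or, if $F=\emptyset$, a simplex $\{V\ge0:\one^TV\le R\}$.

Let $\hat V(t)$ and $\rho(t)$ have period $2$, with their $+$ values on $[0,1)$ and their $-$ values on $[1,2)$. Put $x=V-\hat V$. Outside a fraction $\varepsilon$ of the time we have $r=\rho+\Psi x$, and hence
\begin{equation}\label{e:track}
\underline k\|x\|^2\le x^T\rho-x^Tr .
\end{equation}
Between integer times, $x_jr_j=\tau_j\frac{d}{dt}(V_j-\hat V_j\log V_j)$. For $j\in F$, the integral of this over a period is $O(\varepsilon)$, since $V_j\in[\ell_j,L_j]$. For $j\notin F$, the value $\hat V_j\ge0$ is constant, so $\int_0^Tx_jr_j\,dt$ is bounded below uniformly in $T$.

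Next, $x_j\rho_j=0$ for $j\in F$. For $j\notin F$ we have $\dot x_j=O(\varepsilon)$, so for large integers $m$
\[
\int_{2m}^{2m+2}x_j\rho_j\,dt=x_j(2m)(\rho_j^++\rho_j^-)+O(\varepsilon)\le O(\varepsilon),
\]
where we used $x_o\ge0$. Averaging \eqref{e:track} gives
\begin{equation}\label{e:ms}
\limsup_{T\to\infty}\frac1T\int_0^T\|V-\hat V\|^2dt=O(\varepsilon).
\end{equation}
The upper time average of $r_o=\tau_o\frac{d}{dt}\log V_o$ is thus at most $\frac12(\rho_o^++\rho_o^-)+O(\sqrt\varepsilon)$. This is negative for small $\varepsilon$.
\end{proof}

\section{Analysis: The case of unrestricted angles}\label{s:free}
In this section $\beta=\infty$. We call a cycle \emph{long} if its length is at least four. A graph has no long cycle exactly when each of its blocks that contains a line is a bridge or a triangle.

We first need a rounding lemma. The bridge step is that of \cite{ZT,LTZ}, and the triangle step is an analogue of the result of \cite{MSL}.

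\begin{lemma}\label{l:round}
Suppose that $\G-i$ has no long cycle, and let $W\succeq0$ have positive diagonal. Then there is a vector $E$ with $|E_j|^2=W_{jj}$ and $h_j(EE^H)\ge h_j(W)$ for all $j\ne i$. On every bridge $\{j,l\}$ of $\G-i$, it satisfies
\begin{equation}\label{e:bridge}
\im(E_j\bar E_l)=\im W_{jl},\qquad \re(E_j\bar E_l)\ge|\re W_{jl}| .
\end{equation}
\end{lemma}
\begin{proof}
Phases chosen on separate blocks can be matched at the cut nodes by rotations. It therefore suffices to choose them on each block without decreasing the contribution of that block to any $h_j$. On a bridge, \eqref{e:bridge} can be met since $|W_{jl}|^2\le W_{jj}W_{ll}$, and it suffices since $B_{jl}>0$.

Consider a triangle $\{1,2,3\}$. Let $\mathcal C$ be the compact convex set of $3\times3$ matrices $X\succeq0$ with $X_{jj}=W_{jj}$, and let $q_j(X)=\sum_{l=1}^3\re(\bar y_{jl}X_{jl})$. Let $X$ maximize $q_1+q_2+q_3$ over $\mathcal C$ subject to $q(X)\ge q(W)$. No point of $q(\mathcal C)$ exceeds $q(X)$ in all coordinates. By separation, $X$ maximizes $\lambda^Tq$ over $\mathcal C$ for some $\lambda\ge0$, $\lambda\ne0$. We have $2\lambda^Tq(X)=\operatorname{tr}(\Lambda X)$, where $\Lambda$ is Hermitian with zero diagonal and
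\[
\Lambda_{jl}=(\lambda_j+\lambda_l)B_{jl}+\imath(\lambda_j-\lambda_l)G_{jl}.
\]
Since $\mathcal C$ contains a positive definite matrix, semidefinite duality gives a real diagonal $D$ with $D-\Lambda\succeq0$ and $(D-\Lambda)X=0$.

Suppose that $X$ has rank at least two. Then $D-\Lambda=zz^H$ for some $z$. Some $\lambda_j$ is positive, so both off-diagonal entries in row $j$ of $\Lambda$ are nonzero. Hence all entries of $z$ are nonzero, and
\[
\Lambda_{12}\Lambda_{23}\Lambda_{31}=-|z_1z_2z_3|^2<0 .
\]
The three factors have arguments in $(-\pi/2,\pi/2)$ that sum to $\pm\pi$. These arguments must all have the same strict sign. Then so do $\lambda_1-\lambda_2$, $\lambda_2-\lambda_3$ and $\lambda_3-\lambda_1$, which is impossible. Thus $X$ has rank one and provides the phases.
\end{proof}

\begin{proposition}\label{p:short}
Let $\beta=\infty$ and suppose that $\G$ has no long cycle. For every network on $\G$, the following are equivalent: static security, dynamic security, and $b_i>\mu_i$ for all $i$.
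\end{proposition}
\begin{proof}
By Proposition \ref{p:general}, it remains to show that $\mu_i\ge b_i$ excludes static security. Maximize the trace over the nonempty compact set $\{W\in\mathcal F_i:J_i(W)\ge b_i\}$.

Increasing $W_{jj}$ preserves $W\succeq0$, does not decrease $J_i$, and leaves $h_l$ unchanged for $l\ne j$. A small increase is therefore feasible if $h_j(W)>0$. It is also feasible if $W_{jj}=0$, because row $j$ then vanishes and $b_j\sqrt s-a_js>0$ for small $s>0$. Thus \emph{every} maximizer has $W_{jj}>0$ and $h_j(W)=0$ for all $j\ne i$.

Apply Lemma \ref{l:round} to a maximizer $W$. We claim that $J_i(EE^H)\ge J_i(W)$. A path of length at least two in $\G-i$ between neighbors of $i$ would close a long cycle. So each component $C$ contains either one neighbor of $i$, or two neighbors $j,l$ joined by a bridge of $\G-i$. In the first case, its term in $J_i$ is unchanged. In the second case, by \eqref{e:bridge}, the square of its term changes by
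\[
2(B_{ij}B_{il}+G_{ij}G_{il})\,\re(E_j\bar E_l-W_{jl})\ge0 .
\]
Hence $EE^H$ is also a maximizer.

Write $E_j=V_je^{\imath\theta_j}$ and set $V_i=\theta_i=0$. Then $r_j(V,\theta)=0$ for $j\ne i$. Rotate the phases in each component $C$ so that $I_C=-|I_C|$. This preserves these equations, and \eqref{e:ri} gives $r_i=b_i-J_i(EE^H)\le0$. Lemma \ref{l:frozen} yields $V_i^e(\theta)\le0$.
\end{proof}

\begin{remark}
On these graphs, dynamic security does not depend on the time constants, and no restriction on $G_{ij}/B_{ij}$ or on the speed of the angles is needed. Since $\mu_i$ does not involve $k_i$ or $V_i^*$, the condition at bus $i$ is the explicit gain bound $k_i>\mu_i/V_i^*$.
\end{remark}

We now show that a single long cycle destroys exactness. The idea is to place the bus $o$ on the cycle and to create two angle profiles that differ by a circulation around it. Alternating between them loads $o$ more than any constant profile can.

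\begin{proposition}\label{p:long}
Let $\beta=\infty$ and suppose that $\G$ has a long cycle. Then there are a statically secure network on $\G$, with equal time constants, and a smooth periodic signal under which one voltage tends to zero exponentially from every $V(0)>0$.
\end{proposition}
\begin{proof}
Label the cycle $o,1,\dots,d$, where $d\ge3$.

\emph{Step 1: a network on the path $1,\dots,d$.} Put $\alpha=\pi/d$ and
\[
u_j=10^{-j}\ \ (1\le j<d),\qquad u_0=u_d=\pi-\sum_{j=1}^{d-1}u_j,\qquad w_j=\frac1{\sin u_j},\qquad c_j=\cot u_j .
\]
Choose $p_d>0$ with $2p_d+c_d\ge5w_{d-1}$. Let $p_1=w_d^2/(4p_d)$, and $p_j=0$ for $1<j<d$. For small $\eta>0$, let
\[
\zeta=\frac{\cos\alpha}{1+\eta}+\imath\frac{\sin\alpha}{1-\eta},\qquad \kappa=\re(\bar\zeta e^{\imath\alpha}),
\]
so that $\zeta+\eta\bar\zeta=e^{\imath\alpha}$ and $\eta\re(\zeta e^{\imath\alpha})=1-\kappa$. Define
\[
\sigma_j=\kappa c_{j-1}1_{j>1}+(1-\kappa)c_j1_{j<d},\qquad
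\tilde b_j=2p_j+c_{j-1}+c_j-2\sigma_j,\qquad \tilde a_j=\tilde b_j+\sigma_j .
\]
Take $y_{j,j+1}=\eta^{j+1}w_j\zeta$, $a_j=\eta^j\tilde a_j$ and $b_j=\eta^j\tilde b_j$. With $x_j=\theta_{j+1}-\theta_j$, the scaled rates $\tilde r_j=\eta^{-j}r_j$ are
\[
\tilde r_j=\tilde b_j-\tilde a_jV_j+w_{j-1}\re(\bar\zeta e^{\imath x_{j-1}})V_{j-1}+\eta w_j\re(\zeta e^{\imath x_j})V_{j+1},
\]
where the terms with $V_0$ and $V_{d+1}$ are omitted.

At $\eta=0$ we have $\tilde a_1=\tilde b_1=2p_1+c_d+c_1>0$, because $u_1+u_d<\pi$. For $j\ge2$ we have $\tilde a_j=2p_j+c_j\ge5w_{j-1}$ and $\tilde b_j=\tilde a_j-c_{j-1}>0$. It follows that $b_j>0$ and $k_j=a_j-\sum_lB_{jl}>0$ for small $\eta$. At $\eta=0$ the frozen equations are triangular:
\[
V_1=1,\qquad \tilde a_j(V_j-1)=-c_{j-1}+w_{j-1}\cos(x_{j-1}-\alpha)V_{j-1}.
\]
Induction gives $|V_j-1|\le1/2$ for all angles. We may thus fix $\eta>0$ for which the path is a statically secure network.

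Define $\theta^\pm$ on the path by $\theta^\pm_1=0$ and $x_j=\alpha\pm u_j$. Direct substitution gives
\begin{equation}\label{e:pm}
\tilde r(\one,\theta^+)+\tilde r(\one,\theta^-)=0,\qquad
\tilde r_1(\one,\theta^\pm)=\mp\frac{\eta\sin2\alpha}{1-\eta^2}\ne0 .
\end{equation}

\emph{Step 2: a strict bound at all frozen equilibria.} Let
\[
I=\sqrt{p_1}\,E_1+\sqrt{p_d}\,e^{\imath\alpha}E_d,\qquad
\mu=\Big(\frac12\sum_j\tilde b_j\Big)^{1/2}=(p_1+p_d+c_d)^{1/2}.
\]
We have $|I|^2=p_1V_1^2+p_dV_d^2+w_dV_1V_d\cos(\theta_1-\theta_d-\alpha)$. Since $\theta_1^\pm-\theta_d^\pm=\alpha\pm u_d$ modulo $2\pi$, it follows that $|I|=\mu$ at $(\one,\theta^\pm)$.

Put $Z_j=E_je^{-\imath j\alpha}$ for $1\le j\le d$, and $Z_{d+1}=-Z_1$. The definitions give $\tilde a_j-p_j=\frac12(\tilde b_j+c_{j-1}+c_j)$, and hence the identity
\begin{equation}\label{e:id}
|I|^2+\sum_jV_j\tilde r_j=\mu^2-\frac12\sum_j\tilde b_j(V_j-1)^2-\frac12S,
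\end{equation}
where
\[
S=\sum_{j=1}^d\Big[c_j(|Z_j|^2+|Z_{j+1}|^2)-2w_j\re(Z_{j+1}\bar Z_j)\Big].
\]
The bound $S\ge0$ is a discrete Wirtinger inequality, of the kind used for polygons in \cite{GS}. We derive it with its equality case. Let $s_1=0$ and $s_{j+1}=s_j+u_j$, so that $s_{d+1}=\pi$. Let $f$ satisfy $f(s_j)=Z_j$ and solve $f''+f=0$ between these points. Integration by parts gives $S=\int_0^\pi(|f'|^2-|f|^2)\,ds$. Since $f(\pi)=-f(0)$, the antiperiodic extension of $f$ is continuous and has only odd Fourier modes. Thus $S\ge0$, with equality only if $f=Pe^{\imath s}+Qe^{-\imath s}$.

At a frozen equilibrium of the path, \eqref{e:id} now gives $|I|\le\mu$. Equality would force $V=\one$ and $S=0$. Then $\re(P\bar Qe^{2\imath s_j})$ would take the same value at $d\ge3$ distinct points $e^{2\imath s_j}$ of the unit circle, so $PQ=0$. The angles would be $\theta^+$ or $\theta^-$ modulo $2\pi$ and a common rotation, contrary to \eqref{e:pm}. By compactness, there is $\nu\in(0,\mu)$ such that $|I|<\nu$ at every frozen equilibrium of the path.

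\emph{Step 3: the whole graph.} For $\xi>0$ set
\[
y_{o1}=\xi\sqrt{p_1},\qquad y_{od}=\xi\sqrt{p_d}\,e^{\imath\alpha},\qquad k_o=\xi,\qquad b_o=\xi\nu .
\]
Keep the lines, gains and references of the path. Give all remaining lines $y=\xi^2$, and all remaining buses $k=b=1$. Divide $r_o$ by $\xi$ and let $\xi\to0$. In the limit model the path equations are unchanged, the remaining buses have $r_j=1-V_j$, and
\[
r_o=\nu-a'V_o+\re(e^{\imath\theta_o}\bar I)\qquad\text{with }a'>0 .
\]
This model is block triangular, and it is statically secure by Step 2.

Choose $\theta_o^\pm$ so that $\re(e^{\imath\theta_o}\bar I)=-\mu$ at $(\one,\theta^\pm)$, and set the remaining angles to zero. Take $F=\emptyset$. By \eqref{e:pm}, the system in Definition \ref{d:cert} is solved by $\hat V_j^\pm=1$ for $j\ne o$. The solution is unique because the averaged matrix of the path satisfies \eqref{e:neg}. Finally, $\rho_o^\pm=\nu-\mu<0$, so Lemma \ref{l:switch} applies.
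\end{proof}

\begin{corollary}
The frozen test is exact for $(\G,\infty)$ if and only if $\G$ has no cycle of length at least four.
\end{corollary}

\section{Analysis: The case of bounded relative angles}\label{s:bdd}
An angle limit removes signals, but it also removes profiles from the frozen test. The next result shows that the second effect can prevail.

\begin{proposition}\label{p:tree}
\begin{enumerate}
\item[(a)] Let $\G$ be a tree, and suppose that $g_{ij}:=-\min_{|x|\le\beta}\psi_{ij}(x)\ge0$ on every line. Then static and dynamic security are equivalent. In particular, the frozen test is exact on every tree if $\beta\ge\pi/2$.
\item[(b)] If $\beta<\pi/2$, the frozen test is not exact on the path with five buses.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Suppose that dynamic security fails, and let $\gamma=\min(\beta,\pi/2)$. For the pair of Lemma \ref{l:measure}, the matrix $W=\E[EE^H]$ belongs to $\mathcal F_i$. By the Cauchy-Schwarz inequality, it also satisfies
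\begin{equation}\label{e:sector}
\sum_{j\sim i}g_{ij}\sqrt{W_{jj}}\ge b_i,\qquad
|\im W_{jl}|\le\sin\gamma\,\sqrt{W_{jj}W_{ll}}\quad\text{on the lines of }\G-i,
\end{equation}
where the sum runs over the neighbors of $i$. Maximize the trace over $\mathcal F_i$ subject to \eqref{e:sector}. These constraints are preserved when a diagonal entry increases. They are also preserved by Lemma \ref{l:round}, since every line is a bridge.

As in Proposition \ref{p:short}, we obtain $(V,\theta)$ with $V_i=0$, $r_j=0$ for $j\ne i$, and $\sum_{j\sim i}g_{ij}V_j\ge b_i$. By \eqref{e:bridge} and \eqref{e:sector}, the relative angles in $\G-i$ can be taken in $[-\gamma,\gamma]$. Each component of $\G-i$ contains one neighbor $j$ of $i$. Shift its angles so that $\theta_i-\theta_j$ minimizes $\psi_{ij}$ on $[-\beta,\beta]$. Then $\theta\in\Theta_\beta$ and $r_i\le0$, so Lemma \ref{l:frozen} excludes static security. The converse is in Proposition \ref{p:general}. For $\beta\ge\pi/2$, the hypothesis holds because $\psi_{ij}(-\pi/2)=-G_{ij}\le0$.

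(b) Label the path $1,o,2,3,4$ and use the line functions
\[
\psi(x)=\frac{2\cos x}{\cos\beta}+\frac{\sin x}{\sin\beta},\qquad
\chi(x)=\frac{\cos x}{\cos\beta}+\frac{2\sin x}{\sin\beta}.
\]
On $[-\beta,\beta]$ they satisfy $\psi\ge1$, $\psi(x)\psi(-x)\ge3$, $\chi\ge-1$ and $\chi(x)\chi(-x)\ge-3$. Consider first the buses $2,3,4$ alone. With $x=\theta_2-\theta_3$ and $z=\theta_3-\theta_4$, let
\begin{align*}
r_2&=A(1-V_2)+\psi(x)V_3,\\
r_3&=1-aV_3+\psi(-x)V_2+\chi(z)V_4,\\
r_4&=D(1-V_4)+\chi(-z)V_3 .
\end{align*}
This is a network for $a=4/\cos\beta$ and large $A,D$. It has a trapping box: if $V_2,V_4\in[3/4,5/4]$, then $r_3\ge1/2-aV_3$, so we may take $\ell_3=1/(4a)$ and a large $L_3$ independent of $A,D$. The other face conditions then hold for large $A,D$.

Fix a large $D$, put $a_D=a+3/D$, and let $A\to\infty$. At the frozen equilibria, uniformly in the admissible angles, $V_2\to1$ and
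\[
A(V_2-1)=\psi(x)V_3\ \longrightarrow\ \frac{\psi(x)\,[\psi(-x)+1+\chi(z)]}{a-\chi(z)\chi(-z)/D}\ \ge\ \frac3{a_D}.
\]
Together with $V_4=1+\chi(-z)V_3/D$, this also shows that these equilibria are positive.

Now take $F=\{3\}$, $x=\pm\beta$ and $z=-\beta$. After division of $r_2$ by $A$, the equations of Definition \ref{d:cert} for these three buses have a nonsingular limit. Its solution is $\hat V_2=1$, $\hat V_3^\pm=2/a_D\mp1/a>0$ and $\hat V_4=1+6/(Da_D)$. Therefore
\[
A(\hat V_2-1)=\tfrac12(3\hat V_3^++\hat V_3^-)\ \longrightarrow\ \frac4{a_D}-\frac1a\ <\ \frac3{a_D}.
\]
We can thus fix $A$ and $\nu$ with $0<\hat V_2<\nu<\min_\theta V_2^e(\theta)$.

Give bus $1$ the values $k_1=b_1=1$. Attach $o$ with its two lines, $k_o$ and $b_o$ proportional to $\xi\to0$, as in Step 3 above, so that in the limit model $r_1=1-V_1$ and
\[
r_o=\frac12-a'V_o+\chi(\theta_o-\theta_1)V_1+\frac{\cos(\theta_o-\theta_2)}{2\nu\cos\beta}V_2,\qquad a'>0 .
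\]
At $V_1=1$ and $V_o=0$ we have $r_o\ge(V_2/\nu-1)/2$, with equality when $\theta_o-\theta_1=\theta_o-\theta_2=-\beta$. Hence the limit model is statically secure, while these angles give $\rho_o^\pm<0$. The box extends with $V_1\in[3/4,5/4]$ and $L_o$ large, and Lemma \ref{l:switch} applies.
\end{proof}

\begin{remark}
The example combines lines that are cooperative at all admissible angles with lines that are not. On a tree with a common ratio $G_{ij}/B_{ij}$, static and dynamic security agree for every $\beta$. Indeed, either (a) applies, or all $\psi_{ij}$ are positive on $[-\beta,\beta]$. In the latter case $r_i\ge b_i-a_iV_i$, which gives dynamic security.
\end{remark}

Where the frozen test is not exact, one might repair it by requiring the frozen voltages to be close to nominal. This succeeds for wide angle limits, but not uniformly in $\beta$.

\begin{proposition}\label{p:margin}
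Consider networks with $V_i^*=1$ at every bus.
\begin{enumerate}
\item[(a)] Let $\beta\ge\pi/2$ and let $\G$ be arbitrary. If $V^e(\theta)>\frac23\one$ on $\Theta_\beta$, then the network is dynamically secure.
\item[(b)] For every $\delta\in(0,1)$ there are $\beta<\delta$ and a network with the following properties. First, $|V_i^e(\theta)-1|<\delta$ for all $i$ and all $\theta\in\Theta_\beta$. Second, starting from $V(0)=\one$, a smooth periodic admissible signal drives one voltage to zero exponentially, and makes the lower time average of another exceed $1/\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take $\theta_i=-\pi/2$ and all other angles zero. Then
\[
k_i=a_iV_i^e+\sum_jG_{ij}V_j^e>\frac23\Big(k_i+\sum_j(B_{ij}+G_{ij})\Big),
\]
so $\sum_j|y_{ij}|<k_i/2$ at every bus. Suppose that the pair of Lemma \ref{l:measure} exists, and let $v=\max_j(\E V_j^2)^{1/2}$. At a maximizing bus $j$,
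\[
0=\E[V_jr_j]\le k_j(v-v^2+v^2/2),
\]
so $v\le2$. Then $\E[r_i]\ge k_i-2\sum_j|y_{ij}|>0$, a contradiction.

(b) Let $M$ be a large integer, $\beta=M^{-5/4}$ and $d=2M^2$. The graph is a chain of $M$ rings with one leaf. It consists of the path $0,1,\dots,d$, the chords $\{2M(q-1),2Mq\}$ for $q=1,\dots,M$, and the line $\{d,o\}$. Set $k_0=1$ and $k_o=\eta^{d+1}$, give the chords $y=\eta^{d+2}$, and let
\[
k_j=\eta^{j+1},\quad y_{j-1,j}=\eta^j(1+\imath)\quad(1\le j\le d),\qquad
y_{od}=\eta^{d+2}+\imath\,\frac{\delta\,\eta^{d+1}}{2\sin\beta}.
\]
Divide $r_j$ by $\eta^j$ and $r_o$ by $\eta^{d+1}$, and let $\eta\to0$. With $\varphi(x)=\cos x+\sin x$, the limit model is
\[
r_0=1-V_0,\qquad r_j=\varphi(\theta_j-\theta_{j-1})V_{j-1}-V_j,\qquad
r_o=1-V_o+\frac{\delta\sin(\theta_o-\theta_d)}{2\sin\beta}V_d .
\]
For small $x$ we have $|\log\varphi(x)-x|\le2x^2$. Because of the chords, each bus of the path is within graph distance $2M$ of bus $0$. Hence, on $\Theta_\beta$,
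\[
|\log V_j^e|\le|\theta_j-\theta_0|+2d\beta^2\le2M^{-1/4}+4M^{-1/2},\qquad
|V_o^e-1|\le\delta V_d^e/2 .
\]
For large $M$, all frozen voltages therefore differ from $1$ by less than $\delta$. The same holds for small $\eta>0$.

Now take $\theta_j^\pm=\pm\beta\operatorname{dist}(j,2M\mathbb Z)$ and $\theta_o^\pm=-\beta$. Both profiles are admissible. Let $F$ consist of the buses of the path whose index is not a multiple of $M$. Solving the system of Definition \ref{d:cert} bus by bus gives a unique solution, positive off $o$, with
\[
\hat V_{qM}=\Gamma^q\quad(0\le q\le2M),\qquad
\Gamma=\frac{\varphi(\beta)^M+\varphi(-\beta)^M}{2}\ge e^{-2M\beta^2}\cosh(M\beta).
\]
Thus $\log\hat V_d\ge2M\log\cosh(M^{-1/4})-4M^{-1/2}$, which tends to infinity with $M$. Fix $M$ large enough that also $\hat V_d>2/\delta$. Then $\rho_o^\pm=1-\delta\hat V_d/2<0$.

Since $1/2<\varphi<2$ on $[-\beta,\beta]$, the intervals $[2^{-j-1},2^{j+1}]$ together with a large $[0,L_o]$ form a trapping box containing $\one$. Lemma \ref{l:switch} gives the collapse of $V_o$. By \eqref{e:ms}, the lower time average of $V_d$ exceeds $1/\delta$ when $\eta$, and then $\varepsilon$, are small enough.
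\end{proof}

\begin{remark}
The rings in (b) act as voltage pumps. Under either constant profile, the gain along one half of a ring is nearly cancelled along the other half. Under alternation, the slow buses average the two gains of each half before they can cancel, and each ring multiplies the voltage by about $\cosh^2(M\beta)$. This resembles the gain of entrainment studied for cascades in \cite{MM}, although the comparison here is with every admissible constant input.
\end{remark}

\section{Conclusions}\label{s:con}
We have examined when positivity of the frozen equilibria protects a quadratic droop network against time-varying angles. With unrestricted angles, it does so for all parameter values precisely on graphs whose only cycles are triangles. With an angle limit $\beta$, it does so on all trees precisely when $\beta\ge\pi/2$. No static voltage margin protects all networks for all angle limits.

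The positive results cover every admissible signal, including those generated by a frequency controller. The counterexamples use prescribed signals and widely separated parameters, and we do not claim that a particular controller produces them. We have not classified graphs with cycles for finite $\beta$, nor determined the best margin as a function of $\beta$.

\begin{thebibliography}{99}
\bibitem{SDB} J.~W. Simpson-Porco, F.~D\"orfler, and F.~Bullo, ``Voltage stabilization in microgrids via quadratic droop control,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~3, pp.~1239--1253, 2017.

\bibitem{JSJ} M.~Jafarian, H.~Sandberg, and K.~H. Johansson, ``The interconnection of quadratic droop voltage controllers is a Lotka-Volterra system: implications for stability analysis,'' arXiv:1710.09636, 2017.

\bibitem{DM} C.~De~Persis and N.~Monshizadeh, ``Bregman storage functions for microgrid control,'' arXiv:1510.05811, 2015.

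\bibitem{BL} M.~Bena\"im and C.~Lobry, ``Lotka Volterra in fluctuating environment or `how switching between beneficial environments can make survival harder','' arXiv:1412.1107, 2014.

\bibitem{MP} F.~Malrieu and T.~H. Phu, ``Lotka-Volterra with randomly fluctuating environments: a full description,'' arXiv:1607.04395, 2016.

\bibitem{PS} S.~Patel and S.~J. Schreiber, ``Robust permanence for ecological equations with internal and external feedbacks,'' arXiv:1612.06554, 2016.

\bibitem{ZT} B.~Zhang and D.~Tse, ``Geometry of injection regions of power networks,'' arXiv:1107.1467, 2011.

\bibitem{LTZ} J.~Lavaei, D.~Tse, and B.~Zhang, ``Geometry of power flows and optimization in distribution networks,'' arXiv:1204.4419, 2012.

\bibitem{MSL} R.~Madani, S.~Sojoudi, and J.~Lavaei, ``Convex relaxation for optimal power flow problem: mesh networks,'' \emph{IEEE Transactions on Power Systems}, vol.~30, no.~1, pp.~199--211, 2015.

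\bibitem{Goh} B.~S. Goh, ``Global stability in many-species systems,'' \emph{The American Naturalist}, vol.~111, pp.~135--143, 1977.

\bibitem{Sch} S.~J. Schreiber, ``Criteria for $C^r$ robust permanence,'' \emph{Journal of Differential Equations}, vol.~162, pp.~400--426, 2000.

\bibitem{GS} S.~Gueron and I.~Shafrir, ``A weighted Erd\H{o}s-Mordell inequality for polygons,'' \emph{American Mathematical Monthly}, vol.~112, pp.~257--263, 2005.

\bibitem{MM} R.~Massas and M.~Margaliot, ``Gain of entrainment in nonlinear cascades,'' arXiv:2608.15214, 2026.
\end{thebibliography}
\end{document}
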